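# The Complexity of Exponential Lower Bounds on Assertion Violations in Affine Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Sun, Fu, Chatterjee and Goharshady bound assertion violation probabilities from below by post fixed-points of the form $\exp(\mathbf a\cdot\mathbf v+b)$, which they synthesize through an incomplete linear relaxation. We ask whether the best such bound can be computed, and at what cost. We consider almost-surely terminating affine programs with rational constants, a given affine invariant, and finitely supported or uniform sampling.

We give (i) a complete algorithm, which finds a bound within any additive error of the best one and depends on no conjecture. We prove that (ii) the existence of such a post fixed-point is $\exists\mathbb R$-complete and approximating the best bound is $\exists\mathbb R$-hard, even with one bounded variable and fair coins. Finally, (iii) deciding whether such a post fixed-point meets a closed-form threshold is complete for the existential theory of the reals with exponentiation. This last problem is therefore decidable exactly when Tarski's exponential function problem has a positive answer. Its hardness holds with two variables, fair coins, uniform sampling and the fixed threshold $1/(2\ln 2)$.

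## 1 Introduction

***Assertion Violation Bounds.*** The probability that a probabilistic program violates an assertion is the least fixed-point of a one-step expectation operator. Pre fixed-points bound it from above. When the program terminates almost surely, bounded post fixed-points bound it from below. Such lower bounds are used, for instance, to certify computations on unreliable hardware [19].

***Exponential Templates.*** Wang et al. [19] automate both directions by placing the exponential of an unknown affine function at every location. For upper bounds, they obtain a complete algorithm through convex programming. For lower bounds, the constraints are not convex. Their algorithm ExpLowSyn strengthens them to linear constraints by Jensen's inequality, and so runs in polynomial time but is incomplete.

***The Question.*** What does the Jensen step discard, and how hard is it to recover? It can discard everything: on a symmetric random walk, ExpLowSyn finds no bound although the template contains the exact answer (Section 3.1). It is also not evident that a complete algorithm exists. The constraints are transcendental, the unknowns are unbounded, and there may be no rational solution to search for.

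***Our Contributions.*** We work with almost-surely terminating affine programs with rational constants, a given affine invariant, and finitely supported or uniform sampling. We call a bounded post fixed-point in the template a *certificate*. Section 4 observes that Jensen's inequality loses nothing if the probabilities may first be reweighted at an entropy cost. We then prove the following.

- In Section 5, we give a sound and complete synthesis algorithm. For additive error $\epsilon$, it makes $O(1+\log(1/\epsilon))$ polynomial-size queries to the existential theory of the reals.
- In Section 6.2, we show that the existence of a certificate is $\exists\mathbb R$-complete. With one bounded variable and fair coins, it is already $\exists\mathbb R$-hard to distinguish programs with a certificate of value $1/2$ from programs with no certificate.
- In Section 6.3, we show that deciding whether some certificate meets a closed-form threshold is polynomial-time equivalent to the existential theory of the real exponential field. Two variables, fair coins, uniform sampling and the threshold $1/(2\ln2)$ suffice for hardness.

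Wang et al. list the trade-off between completeness and polynomial time as a current limitation. For lower bounds, our second result shows that it cannot be removed unless $\mathsf P=\mathsf{NP}=\exists\mathbb R$.

***Novelty.*** To our knowledge, these are the first complete algorithm and the first hardness results for this synthesis problem. The reweighting in Section 4 is a form of a known duality [5, 16]. The new ingredients are (a) a scaling argument that removes every transcendental function while losing an arbitrarily small fraction of the exponent, (b) a bound on the size of near-optimal certificates, and (c) programs whose certificates must perform exact multiplication and exponentiation. In these programs, the invariant is the closure of the reachable set, so better invariant generation would not help.

***Limitations.*** Our results concern the best bound within the template, which can be below the true probability. The hard programs have few variables but many locations. The equivalence with Tarski's problem uses uniform sampling and a transcendental threshold. For fair coins and threshold $1/2$, we prove a weaker statement (Remark 3). We have not implemented the algorithm.

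## 2 Preliminaries

***Affine PTSs.*** We use the probabilistic transition systems (PTSs) of [19]. A PTS has real program variables, finitely many locations, and an initial state $\sigma_{\rm init}$. Two locations are final: $\ell_{\rm t}$ for termination and $\ell_{\rm f}$ for assertion violation. A transition consists of a non-final source $\ell$, a guard and finitely many forks. Fork $j$ is taken with probability $p_j>0$. It leads to a location $\ell_j$ and replaces the valuation $\mathbf v$ by
$$\mathit{upd}_j(\mathbf v,\mathbf r)=\mathbf Q_j\mathbf v+\mathbf R_j\mathbf r+\mathbf e_j ,$$
where the entries $r$ of $\mathbf r$ are fresh independent samples.

Guards are conjunctions of affine inequalities. The guards at each non-final location partition the valuations, so strict inequalities are allowed. An *affine invariant* $I$ assigns to each location such a conjunction, satisfied by all reachable valuations.

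***Instances.*** An *instance* is an affine PTS that terminates almost surely from every reachable state, together with an affine invariant. These two properties are assumed, as in [19]. All constants are rationals in binary. Each sampling variable either has an explicitly listed finite distribution or is uniform on an interval. By adjusting the updates, we may take that interval to be $[-1,1]$.

***Certificates.*** A *template* assigns a function $\eta(\ell,\mathbf v)=\mathbf a_\ell\cdot\mathbf v+b_\ell$ with real coefficients to each non-final location. Put $\eta(\ell_{\rm f},\cdot)=0$ and $\theta=\exp\eta$, with $\theta(\ell_{\rm t},\cdot)=0$. The template is a *certificate* if:

- **(L1)** $\eta(\ell,\cdot)$ is bounded above on $I(\ell)$ for every non-final $\ell$;
- **(L2)** for every transition with source $\ell$, and every $\mathbf v\in I(\ell)$ satisfying its guard,
$$\theta(\ell,\mathbf v)\le\sum_j p_j\,\mathbb E_{\mathbf r}\big[\theta(\ell_j,\mathit{upd}_j(\mathbf v,\mathbf r))\big].$$

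These are the constraints of [19, Section 6] before the Jensen step. The *value* of a certificate is $\theta(\sigma_{\rm init})$. It is a lower bound on the violation probability [19, Section 4.2]. Let $\mathrm{OPT}\le 1$ be the supremum of all values, with $\mathrm{OPT}=0$ if there is no certificate.

We discard constraints with an empty domain, which linear programming detects. By continuity, we replace each remaining domain by its closure, a nonempty polyhedron.

***Real Arithmetic.*** The class $\exists\mathbb R$ consists of the problems that reduce, by polynomial-time many-one reductions, to the truth of existential sentences over $(\mathbb R,0,1,+,\cdot,<)$. Adding $\exp$ to the language gives $\exists\mathbb R_{\exp}$. We use four known facts.

- **(F1)** $\mathsf{NP}\subseteq\exists\mathbb R\subseteq\mathsf{PSPACE}$ [4]. A real algebraic solution of a satisfiable existential formula over the real field can be computed in exponential time [1].
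- **(F2)** There is an explicit constant $c$ with the following property [2]. Consider a quantifier-free formula with at most $N$ variables and $N$ polynomials, of degree at most $4$, whose integer coefficients have at most $\beta$ bits. If it is satisfiable, it has a solution of norm at most $\exp(2^{cN}\beta)$.
- **(F3)** Given a clockwise or counterclockwise orientation for every triple from $\{1,\dots,n\}$, it is $\exists\mathbb R$-hard to decide whether $n$ points in the plane realize these orientations [15, 17]; see also [14].
- **(F4)** The first-order theory of the real exponential field is decidable if and only if its existential fragment is. Schanuel's conjecture implies that both are decidable [12].

Whether this last theory is decidable is *Tarski's exponential function problem*.

## 3 Illustration and Motivating Examples

### 3.1 A Symmetric Walk on Unreliable Hardware

Remove the drift from the example of [19, Section 3.3]:

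```
x := 1
while (x <= 99):
    switch:
        prob(p):       exit
        prob((1-p)/2): x := x + 1
        prob((1-p)/2): x := x - 1
assert(false)
```

We use one non-final location, with invariant $x\le100$ and $\eta=ax+b$. The conditions (L1) and (L2) become
$$a\ge0,\qquad 100a+b\le0,\qquad (1-p)\cosh a\ge1 .$$
ExpLowSyn replaces the last one by $\frac12a-\frac12a\ge-\ln(1-p)$, which is false for every $p\in(0,1)$.

Nevertheless, $a=\operatorname{arcosh}\frac1{1-p}$ and $b=-100a$ give a certificate. It is a bounded fixed-point on the reachable states, so its value is the exact violation probability. For $p=10^{-7}$, that value is $e^{-99a}\approx0.9567$.

Jensen's inequality recovers this certificate if the two moves receive weights proportional to $e^{a}$ and $e^{-a}$. The difficulty is that the right weights depend on the unknown $a$.

### 3.2 Multiplying with a Coin

Suppose a program tosses a fair coin while a variable $t$ lies in $[0,1]$. Suppose also that the two outcomes change the exponent by
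$$A(t)=(1-t)F_1-tG_1,\qquad B(t)=tF_2-(1-t)G_2. \tag{1}$$
Then (L2) reads $e^{A(t)}+e^{B(t)}\ge2$. When the coefficients are large, this essentially requires one of the two changes to be nonnegative at each $t$. That requirement compares two products.

**Lemma 1.** *Let $F_1,F_2,G_1,G_2\ge0$. Then $\max(A,B)\ge0$ on $[0,1]$ if and only if $F_1F_2\ge G_1G_2$. If $F_1F_2>G_1G_2$, then $\max(A,B)>0$ on $[0,1]$.*

*Proof.* If $A(t),B(t)<0$, then $0\le(1-t)F_1<tG_1$ and $0\le tF_2<(1-t)G_2$. Hence $0<t<1$, and multiplying gives $F_1F_2<G_1G_2$. Conversely, if $F_1F_2<G_1G_2$, choose $t$ with $F_1/G_1<t/(1-t)<G_2/F_2$, reading $G_2/0$ as $\infty$. Then $A(t),B(t)<0$.

If $F_1F_2>G_1G_2$, then $A(0),B(1)>0$. For $0<t<1$, having $A(t),B(t)\le0$ would give $F_1F_2\le G_1G_2$. ∎

## 4 A Change-of-Measure Approach to Lower Bounds

### 4.1 Reweighting the Forks

***Relative Entropy.*** For a positive vector $p$ and a probability distribution $q$ on the same finite set, put $\mathrm{KL}(q\|p)=\sum_jq_j\ln(q_j/p_j)$, where $0\ln0=0$. The Gibbs variational principle states that
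$$\ln\sum_jp_je^{x_j}=\max_q\Big(\sum_jq_jx_j-\mathrm{KL}(q\|p)\Big). \tag{2}$$

***Canonical Form.*** Fix a transition with source $\ell$ and domain $P$. Let $J$ be the set of its forks that do not lead to $\ell_{\rm t}$, and let $p=(p_j)_{j\in J}$. For $j\in J$, let $\gamma_{j,r}$ be the entry of $\mathbf a_{\ell_j}\mathbf R_j$ belonging to the sampling variable $r$. Define $\Lambda_r(\gamma)=\ln\mathbb E[e^{\gamma r}]$ and
$$d_j(\mathbf v)=\eta(\ell_j,\mathbf Q_j\mathbf v+\mathbf e_j)-\eta(\ell,\mathbf v),\qquad \Delta_j(\mathbf v)=d_j(\mathbf v)+\sum_r\Lambda_r(\gamma_{j,r}).$$
By independence, (L2) says that $\sum_{j\in J}p_je^{\Delta_j(\mathbf v)}\ge1$ on $P$.

The next statement is a normalized form of the duality in [16, Theorem 6]. We include its short proof.

**Theorem 4.1.** *A transition satisfies (L2) if and only if there is a single distribution $q$ on $J$ such that*
$$\sum_{j\in J}q_j\Delta_j(\mathbf v)\ge\mathrm{KL}(q\|p)\qquad\text{for all }\mathbf v\in P.$$

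*Proof.* If $J$ is empty, both conditions fail. Otherwise, put $f(q,\mathbf v)=\sum_jq_j\Delta_j(\mathbf v)-\mathrm{KL}(q\|p)$. By (2), (L2) says that $\inf_{\mathbf v}\max_qf\ge0$. The function $f$ is continuous, concave in $q$ and affine in $\mathbf v$. The simplex is compact and convex, and $P$ is convex. Sion's minimax theorem [18] therefore gives $\inf_{\mathbf v}\max_qf=\sup_q\inf_{\mathbf v}f$. The supremum is attained because $\inf_{\mathbf v}f$ is upper semicontinuous. ∎

ExpLowSyn corresponds to taking $q$ proportional to $p$ and replacing $\Lambda_r(\gamma)$ by its tangent $\gamma\,\mathbb E[r]$.

### 4.2 An Exact Constraint System

Let $\Lambda(\gamma)=\ln(\sinh\gamma/\gamma)$, with $\Lambda(0)=0$. This is $\Lambda_r$ for the uniform distribution on $[-1,1]$.

We define a system $\Psi$ whose unknowns include the coefficients of $\eta$ and a bound $b^{\max}$. Each transition has its own unknowns $q$, $\kappa$, $z_{j,r}$ and $\gamma_{j,r}$. The system states that $q$ is a distribution, includes the linear equations defining $\gamma_{j,r}$, and requires:

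- **(S1)** $\eta(\ell,\cdot)\le b^{\max}$ on $I(\ell)$;
- **(S2)** $\sum_jq_j\big(d_j(\mathbf v)+\sum_rz_{j,r}\big)\ge\kappa$ on $P$, and $\kappa\ge\mathrm{KL}(q\|p)$;
- **(S3)** if $r$ has a finite distribution $\mathcal D(r)$, then $z_{j,r}\le\gamma_{j,r}\mathbb E_\mu[r]-\kappa'$ and $\kappa'\ge\mathrm{KL}(\mu\|\mathcal D(r))$, for a fresh distribution $\mu$ on its support and a fresh number $\kappa'$;
- **(S4)** if $r$ is uniform, then $z_{j,r}\le\Lambda(\gamma_{j,r})$.

Farkas' lemma removes the quantifiers over $\mathbf v$. On a nonempty polyhedron $\{\mathbf A\mathbf v\le\mathbf d\}$, the inequality $\mathbf c\cdot\mathbf v\le c_0$ holds exactly when some $\mathbf w\ge0$ satisfies $\mathbf w\mathbf A=\mathbf c$ and $\mathbf w\cdot\mathbf d\le c_0$.

Thus $\Psi$ has polynomial size. It consists of *entropy atoms* $\kappa\ge\mathrm{KL}(q\|p)$ with $\sum_jp_j\le1$, *uniform atoms* $z\le\Lambda(\gamma)$, and a *polynomial part* of degree at most two. To *scale* an assignment by $\lambda>0$ means to multiply every unknown by $\lambda$, except the distributions $q$ and $\mu$.

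**Proposition 1.** *A template is a certificate if and only if it extends to a solution of $\Psi$. Scaling preserves the polynomial part of $\Psi$.*

*Proof.* By (2), (S3) is solvable exactly when $z_{j,r}\le\Lambda_r(\gamma_{j,r})$. Since (S2) is monotone in each $z_{j,r}$, the first claim follows from Theorem 4.1. Once the distributions are fixed, the rest of the polynomial part is linear and homogeneous. ∎

## 5 A Sound and Complete Algorithm

We replace each transcendental atom by a stronger polynomial condition, which preserves soundness. For completeness, we arrange that scaling a solution slightly makes it satisfy the stronger conditions.

***The ExpTiltSyn Algorithm.*** The input is an instance and a rational $\epsilon\in(0,1]$. Put $\delta=\epsilon/3$ and $\lambda=1+\delta$. For $E\in\mathbb Q_{\ge0}\cup\{\infty\}$, Steps 1–4 build a formula $\Phi_E$ that looks for a certificate of value about $e^{-E}$ or more. Step 5 searches over $E$. All formulas below are existential formulas over the real field, of degree at most four.

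***Step 1 (Collecting constraints).*** Build $\Psi$. If $E$ is finite, add the constraint $\eta(\sigma_{\rm init})\ge-\lambda^2E$.

***Step 2 (Eliminating entropy).*** Replace each entropy atom by the following formula.

**Lemma 2 (Proof in Appendix A).** *Given $\delta$ and a positive rational vector $p$ with sum at most $1$, one can construct in polynomial time a formula $\mathrm{Ent}_p(q,\kappa)$ such that, for every distribution $q$,*
$$\mathrm{Ent}_p(q,\kappa)\ \Rightarrow\ \kappa\ge\mathrm{KL}(q\|p)\ \Rightarrow\ \mathrm{Ent}_p(q,\lambda\kappa).$$

*Proof Sketch.* Approximate logarithms by repeated square roots. The total error is a small multiple of $\mathrm{KL}(q\|p)$ itself, even when that quantity tends to zero. ∎

***Step 3 (Bounding).*** The function $|\gamma|-\Lambda(\gamma)$ grows logarithmically, and no semialgebraic function does. We therefore compute a cut-off $T$ and approximate $\Lambda$ only for $|\gamma|\le 2e^T$.

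**Lemma 3 (Proof in Appendix A).** *Given the instance, $E$ and $\delta$, one can compute in polynomial time a binary integer $T\ge1$ with the following property. If $\Psi$ has a solution with $\eta(\sigma_{\rm init})\ge-E$, then it has one with $\eta(\sigma_{\rm init})\ge-\lambda E$ and $|\gamma|\le e^T$ in every uniform atom.*

*Proof Sketch.* The numbers $|\gamma|-z$ leave a large gap somewhere. For atoms below the gap, we impose polynomial conditions that imply them. For atoms above it, we require only that $|\gamma|-z$ stay above it. By (F2), there is a solution small enough that these atoms hold automatically. ∎

***Step 4 (Eliminating uniform samples).*** Replace each uniform atom by the following formula. The result is $\Phi_E$.

**Lemma 4 (Proof in Appendix A).** *Given $\delta$ and a binary integer $T\ge1$, one can construct in polynomial time a formula $\mathrm{Uni}_T(\gamma,z)$ that implies $z\le\Lambda(\gamma)$. Conversely, $z\le\Lambda(\gamma)$ and $|\gamma|\le e^T$ together imply $\mathrm{Uni}_T(\lambda\gamma,\lambda z)$.*

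*Proof Sketch.* Scaling creates slack of at least $\frac\delta8\min(\gamma^2,1)$. We approximate $\Lambda$ from below within this slack. ∎

**Theorem 5.1.** *The formula $\Phi_E$ is computable in time polynomial in the binary lengths of the instance, $E$ and $\epsilon$. Every solution of $\Phi_E$ gives a certificate of value at least $e^{-(1+\epsilon)E}$. If some certificate has value at least $e^{-E}$, then $\Phi_E$ is satisfiable. In particular, $\Phi_\infty$ is satisfiable exactly when a certificate exists.*

*Proof.* Each replacement implies its atom, and $\lambda^2\le1+\epsilon$. So the claim about solutions follows from Proposition 1. Now suppose a certificate of value at least $e^{-E}$ exists. Take the solution of $\Psi$ supplied by Lemma 3 and scale it by $\lambda$. By Proposition 1 and Lemmas 2 and 4, the result satisfies $\Phi_E$. The time bound follows from the three lemmas. ∎

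***Step 5 (Optimization).*** If $\Phi_\infty$ is unsatisfiable, report that there is no certificate. Otherwise, put $E_{\max}=\delta\lceil\delta^{-2}\rceil$. If $\Phi_{E_{\max}}$ is unsatisfiable, report the bound $0$ and a solution of $\Phi_\infty$.

In the remaining case, use bisection to find a multiple $E\in[0,E_{\max}]$ of $\delta$ such that $\Phi_E$ is satisfiable, and either $E=0$ or $\Phi_{E-\delta}$ is unsatisfiable. Report the bound $e^{-(1+\epsilon)E}$ and a solution of $\Phi_E$.

**Theorem 5.2 (Soundness and Completeness).** *On every instance that has a certificate, ExpTiltSyn returns one with real algebraic coefficients. Its value is at least the reported bound, which is at least $\mathrm{OPT}-\epsilon$. On all other instances, the algorithm reports that no certificate exists. Finding the bound takes $O(1+\log(1/\epsilon))$ polynomial-size $\exists\mathbb R$ queries, hence polynomial space. Finding the certificate takes exponential time.*

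*Proof.* By Theorem 5.1 and (F1), only the error estimate remains. If $\Phi_{E_{\max}}$ is unsatisfiable, then $\mathrm{OPT}\le e^{-1/\delta}\le\epsilon$. Otherwise $\mathrm{OPT}\le e^{-E+\delta}$, where the case $E=0$ uses $\mathrm{OPT}\le1$. The error is then at most
$$e^{-E}\big(e^\delta-e^{-3\delta E}\big)\le\delta\,(2+3E)\,e^{-E}\le3\delta=\epsilon .\qquad∎$$

## 6 Hardness of Lower-Bound Synthesis

### 6.1 From Constraints to Programs

A *form* is a homogeneous linear function, with rational coefficients, of real unknowns $\mathbf s=(s_1,\dots,s_n)$. A *system* is a finite conjunction of constraints of the following kinds, where $F,G,F_i,G_i$ are forms and $A,B$ are as in (1):

- **(C1)** $F\ge0$;
- **(C2)** $F\ge\ln2$;
- **(C3)** $e^F+e^G\ge2$;
- **(C4)** $\int_0^1e^{(1-t)F+tG}\,dt\ge1$;
- **(C5)** $F_1,F_2,G_1,G_2\ge0$ and $F_1F_2\ge G_1G_2$;
- **(C5′)** $e^{A(t)}+e^{B(t)}\ge2$ for all $t\in[0,1]$.

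**Proposition 2 (Proof in Appendix B).** *From a system using (C1)–(C5) and a form $H$, one can construct in polynomial time an instance with two program variables such that:*

1. *Its only randomness consists of fair coins and, if (C4) occurs, uniform samples. At every non-final location, the invariant is the closure of the set of reachable valuations.*
2. *Every certificate determines a solution $\mathbf s$ of the system and has value at most $e^{-H(\mathbf s)}$.*
3. *Every solution with $H(\mathbf s)\ge\ln\frac43$ gives a certificate of value $e^{-H(\mathbf s)}$.*

*For systems using (C5′) in place of (C5), the same holds with one program variable of bounded range.*

We describe the construction here. It stores each unknown as the slope of $\eta$ at one location, and it tests each constraint on its own guard.

***Conventions.*** The program variables are $x$ and $y$. All invariants and all guards listed below include $y\ge1$. A state for which no move is listed goes to $\ell_{\rm f}$.

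For each (C5), add its four sign conditions as (C1) constraints. Let $M\ge1$ be an integer bounding the $1$-norm of $H$ and of every form in the system. Add two unknowns $s_\top$ and $s_{\rm in}$, and two (C1) constraints: the trivial constraint $0\ge0$, and
$$\tfrac13\big(s_\top-s_{\rm in}-H/M\big)\ge0. \tag{3}$$
Number all the constraints $2,\dots,m$, and fix a power of two $K\ge2m+1$.

***Registers.*** Each unknown $s_i$ has a location $\rho_i$ with invariant $|x|\le y$. When $x=0$, it moves to a location called the *hub*, keeping the valuation. The initial state is $(\rho_{\rm in},1,1)$.

***Probes and Segments.*** We associate with a form $F$ of $1$-norm at most $M$ a *probe* $(\ell,t)$, where $t$ is rational. To *jump to $F$* means to move to $(\ell,ty,y)$. The probe of the zero form is $(\rho_\top,0)$. The probe of $cs_i$, for $c\ne0$, is $(\rho_i,c/M)$.

If $F$ and $G$ have probes, a *segment* $[F,G]$ is a fresh location with invariant $0\le x\le y$. It jumps to $F$ when $x=0$ and to $G$ when $x=y$. We use $([F,G],t)$ as a probe for $(1-t)F+tG$.

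Every nonzero form $F$ is a convex combination of forms $\pm\|F\|_1s_i$. Hence linearly many segments provide its probe.

***The Hub.*** The hub has invariant $0\le x\le Ky$. It moves within itself from $(1,1)$ to $(0,1)$, and from $(2,1)$ to $(3,1)$. It tests constraint number $k$ as follows.

| Kind | Guard | Move |
|---|---|---|
| (C1) | $(x,y)=(2k,1)$ | Jump to $F$. |
| (C2) | $(x,y)=(2k,1)$ | Toss a coin: jump to $F$, or go to $\ell_{\rm t}$. |
| (C3) | $(x,y)=(2k,1)$ | Toss a coin: jump to $F$ or to $G$. |
| (C4) | $(x,y)=(2k,1)$ | Go to $([F,G],r,1)$, with $r$ uniform on $[0,1]$. |
| (C5) | $y\ge2$ and $0\le x-2ky\le y-1$ | Toss a coin: go to $[F_1,-G_1]$ or $[-G_2,F_2]$, with valuation $(x-2ky,\,y-1)$. |

***The Generator.*** This last part makes the invariants exact. The initial state tosses a coin and goes to $\ell_{\rm f}$ or to $(\mathit{gen},0,1)$. The location $\mathit{gen}$ is the root of a binary tree of coin tosses that keep the valuation, each with invariant $0\le x\le y$. Each leaf tosses another coin, and either goes to $\ell_{\rm f}$ or performs its assigned move. There is one leaf for each of these moves:

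- return to $\mathit{gen}$ with $(\frac x2,y)$, $(\frac{x+y}2,y)$, $(y,y)$, $(0,y+1)$ or $(0,\frac{y+1}2)$;
- enter any one register with $(2x-y,y)$, any one segment with $(x,y)$, or the hub with $(Kx,y)$.

***One Variable.*** Replace $y$ by the constant $1$, and omit the two generator moves that update it. Test (C5′) on the guard $2k\le x\le2k+1$, by tossing a coin between $[F_1,-G_1]$ and $[-G_2,F_2]$ with valuation $x-2k$.

### 6.2 Existence and Approximation

**Theorem 6.1.** *Deciding whether an instance has a certificate is $\exists\mathbb R$-complete. It is $\exists\mathbb R$-hard to distinguish instances with a certificate of value $1/2$ from instances with no certificate, even with one program variable of bounded range and only fair coins.*

*Proof.* Membership is the case $E=\infty$ of Theorem 5.1. For hardness, we reduce from (F3). Take unknowns $X_i$, $Y_i$, $U$ and $Z_{ij}^\pm$, and consider these conditions:

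- (a) all these unknowns are positive;
- (b) $Z^-_{ij}U<X_iY_j<Z^+_{ij}U$ for all $i,j$;
- (c) $Z^-_{ij}+Z^-_{jk}+Z^-_{ki}-Z^+_{ji}-Z^+_{kj}-Z^+_{ik}>0$ whenever $(i,j,k)$ is prescribed to be counterclockwise.

Encode each linear condition $F>0$ by $F\ge\ln2$, and each condition $F_1F_2>G_1G_2$ by (C5′). Let $H$ be a further, unconstrained unknown, and apply Proposition 2.

Suppose a certificate exists. Then the system has a solution, which satisfies (a) and (c). Since (C5′) implies $\max(A,B)\ge0$, Lemma 1 gives the non-strict version of (b). Multiplying (c) by $U$, we obtain
$$X_iY_j+X_jY_k+X_kY_i-X_jY_i-X_kY_j-X_iY_k>0 .$$
Thus the points $(X_i,Y_i)$ have the prescribed orientations.

Conversely, translate a realization into the open positive quadrant and put $U=1$. Choose $Z^\pm_{ij}$ close enough to $X_iY_j$ that (a)–(c) hold. By Lemma 1, each function $\max(A,B)$ has a positive minimum on $[0,1]$. Multiply all unknowns by a large constant, so that these minima and all the forms in (a) and (c) are at least $\ln2$. This solves the system. Taking $H=\ln2$ gives a certificate of value $1/2$. ∎

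Consequently, approximating $\mathrm{OPT}$ within additive error $1/5$ in polynomial time would imply $\mathsf P=\exists\mathbb R$.

**Remark 1.** Upper bounds behave differently. With one variable, every guard is an interval, so the complete method of [19, Section 5.2] produces a convex program of polynomial size.

**Remark 2.** Theorem 5.2 cannot be strengthened to rational coefficients. Apply Proposition 2 to $s_2\ge\ln2$ and the two (C5) constraints expressing $s_1\cdot s_1=(2s_2)\cdot s_2$, with $H=s_2$. The resulting instance has certificates. In each of them, two register slopes have ratio $\sqrt2$.

### 6.3 Exact Thresholds

A *closed-form constant* is a well-defined expression built from rationals, field operations, $\exp$ and $\ln$. The *threshold problem* asks, given an instance and such a constant, whether some certificate has value at least that constant.

**Theorem 6.2.** *The threshold problem is $\exists\mathbb R_{\exp}$-complete. Hardness holds for the fixed threshold $c^*=1/(2\ln2)$ and instances with two program variables, fair coins and uniform sampling. Hence the problem is decidable if and only if the first-order theory of the real exponential field is decidable.*

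*Proof.* The atoms of $\Psi$ and the threshold have existential definitions of polynomial size using $\exp$. Membership therefore follows from Proposition 1. The last claim follows from completeness and (F4). We prove hardness in four steps.

***Step 1 (Fixing two constants).*** Take unknowns $u$ and $h$, and put $H=h$. Impose $u\ge\ln2$, and impose (C4) with $F=h$ and $G=h-u$. The latter says that
$$e^{-h}\le\psi(u),\qquad\text{where }\psi(u)=\int_0^1e^{-tu}\,dt .$$
The function $\psi$ is strictly decreasing, and $\psi(\ln2)=c^*$. So a solution satisfies $e^{-h}\ge c^*$ exactly when
$$u=\ln2,\qquad h=\ln(2\ln2)=u+\ln u. \tag{4}$$
Note that $c^*<3/4$. By Proposition 2, for any system containing these two constraints, a certificate of value at least $c^*$ exists exactly when the system has a solution satisfying (4). We assume (4) from now on.

***Step 2 (One side of the exponential).*** Let $g$ and $w$ be forms with $g>0$. Take a fresh unknown $\alpha$. Impose (C4) on the pair $(\alpha,\ \alpha-g)$, and (C3) on the pair $(u-g,\ u+w-\alpha)$. Since $e^u=2$, these say that
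$$g\ \le\ e^\alpha(1-e^{-g})\ \le\ e^w .$$
The middle term takes every positive value as $\alpha$ varies. So a suitable $\alpha$ exists exactly when $g\le e^w$.

***Step 3 (The other side).*** Take a fresh unknown $g'$, and impose $gg'=u^2$ through two (C5) constraints. This forces $g,g'>0$. Use Step 2 to impose
$$g\le e^w,\qquad g'\le e^{2(h-u)-w}.$$
By (4), the right-hand sides have product $u^2$. So do the left-hand sides, and hence both inequalities are equalities. Conversely, $g=e^w$ and $g'=u^2e^{-w}$ satisfy all the conditions. We have thus expressed $g=e^w$ for arbitrary real $w$.

***Step 4 (Arithmetic).*** Taking $w=0$ gives an unknown $o$ that must equal $1$. Linear equations are pairs of (C1) constraints. For nonnegative $a,b,c$, the equation $ab=c$ is the pair of (C5) constraints $ab=co$. Signed multiplication follows by writing each factor as a difference of nonnegative unknowns and expanding.

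Now take any existential sentence. Push negations inward, so that all atoms have the form $f\ge0$ or $f>0$. Replace these by $f-v^2=0$ and $fv^2-1=0$, respectively, with a fresh $v$ each time. Combine equations by sums of squares for conjunctions and by products for disjunctions.

Naming every subterm then gives an equisatisfiable list of polynomially many equations of the forms $a=1$, $a+b=c$, $ab=c$ and $a=e^b$. We have expressed each of these with a constant number of constraints. ∎

**Remark 3 (Fair Coins and a Rational Threshold).** With two variables, fair coins only and threshold $1/2$, the problem is at least as hard as the existential theory of the reals with constants $\log_2n$, for positive integers $n$ in binary.

To see this, impose $u\ge\ln2$ and take $H=u$, so that the threshold forces $u=\ln2$. Then (C3) expresses $e^F\le e^G+e^{G'}$. Chaining such constraints along the binary expansion of $n$ expresses $e^w\le n$. For $2^k>n$, the constraints
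$$e^w\le n,\qquad e^{w'}\le2^k-n,\qquad e^{ku}\le e^w+e^{w'}$$
are solvable and force $w=\ln n$. Finally, represent each real $a$ by $au$, and use $u$ in place of $o$ in Step 4. Then $w$ represents $\log_2 n$.

## 7 Related Works

***Lower Bounds for Probabilistic Programs.*** The template, the proof rule and the Jensen relaxation are due to Wang et al. [19], which is the closest work. Hark et al. [9] give induction rules based on optional stopping. Majumdar and Sathiyanarayana [13] give relatively complete rules for termination probabilities. Kura et al. [11] extend the approach through unique fixed-points, and name the lack of exponential functions as the main limitation of their implementation. Batz et al. [3] synthesize piecewise linear invariants, and Zaiser et al. [20] synthesize upper bounds with geometric tails. None of these works gives a complete procedure for exponential lower bounds.

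***Relative Entropy Certificates.*** Chandrasekaran and Shah [5] use relative entropy to certify that an exponential sum with one negative term is nonnegative. Murray et al. [16] extend this to convex domains, and Theorem 4.1 is an instance of their duality. Their exponents are fixed, which makes the conditions convex. Ours are the unknowns, and Section 6 shows the cost of that difference. Approximating logarithms by repeated square roots is classical; see [7] for its use in optimization.

***Complexity of Verification.*** Chatterjee et al. [6] show that the existence of linear ranking supermartingales under angelic non-determinism is NP-hard and in PSPACE. Our programs have no non-determinism, but Section 3.2 shows that a coin under a steep exponential acts much like an angelic choice. Connections with the real exponential field are known for the verification [10] and training [8] of neural networks. There, the activation functions already contain exponentials. In Theorem 6.2 the program is affine, and each transition imposes only a one-sided inequality on the template.

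## 8 Conclusion and Future Work

For the affine programs considered here, the best exponential lower bound can be approximated to any accuracy without number-theoretic assumptions. The existential theory of the reals suffices for this task and also reduces to it. Deciding exactly whether a closed-form threshold can be certified is equivalent to Tarski's exponential function problem.

We leave open whether the threshold problem is decidable for fair coins and rational thresholds. It would also be useful to identify classes of programs for which good weights $q$ can be found in polynomial time.

## A Proofs of Section 5

For a power of two $D\ge2$, put $L_D(x)=D(x^{1/D}-1)$. On nonnegative arguments, both $x^{1/D}$ and $x^D$ are definable by $O(\log D)$ quadratic equations and sign conditions. We have $e^s\ge1+s$ for all $s$, and $e^s\le1+s+s^2$ for $s\le1$. Hence, for $x>0$,
$$L_D(x)\ge\ln x,\qquad\text{and}\qquad L_D(x)\le\ln x+\frac{(\ln x)^2}D\ \text{ if }\ln x\le D. \tag{5}$$

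### A.1 Proof of Lemma 2

Let $C\ge0$ be an integer of polynomial size with $C\ge\max_j\ln(1/p_j)$. Take the least power of two $D\ge(2+C)/\delta$. Let $\mathrm{Ent}_p(q,\kappa)$ state that
$$\kappa\ge\sum_jq_jL_D(q_j/p_j).$$
The first implication follows from (5).

For the second, we use
$$s^2\le(2+C)(s-1+e^{-s})\qquad\text{for }s\le C. \tag{6}$$
For $s\le0$, this follows from $s-1+e^{-s}\ge s^2/2$. For $s\ge0$, the inequality $\tanh(s/2)\le s/2$ gives $(2+s)e^{-s}\ge2-s$. This rearranges to $s^2\le(2+s)(s-1+e^{-s})$.

Put $s_j=\ln(q_j/p_j)\le C$, and sum only over $j$ with $q_j>0$. By (6),
$$\sum_jq_js_j^2\le(2+C)\Big(\mathrm{KL}(q\|p)-1+\sum_jp_j\Big)\le(2+C)\,\mathrm{KL}(q\|p).$$
Together with (5), this gives $\sum_jq_jL_D(q_j/p_j)\le\lambda\,\mathrm{KL}(q\|p)$. ∎

### A.2 Proof of Lemma 4

***Properties of $\Lambda$.*** The function $\Lambda$ is even and convex. It is $1$-Lipschitz, because the sample lies in $[-1,1]$. For $x=2|\gamma|>0$,
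$$|\gamma|-\Lambda(\gamma)=\ln\frac x{1-e^{-x}}\ \in\ \big[\max(0,\ln x),\ \ln(1+x)\big]. \tag{7}$$
Euler's product gives $\Lambda(\gamma)=\sum_{n\ge1}\ln(1+t_n)$, where $t_n=\gamma^2/(\pi n)^2$. Since $t-t^2/2\le\ln(1+t)\le t$ for $t\ge0$,
$$\gamma^2/6-\gamma^4/180\le\Lambda(\gamma)\le\gamma^2/6. \tag{8}$$
For $|\gamma|\le1$ we have $t_n\le1/9$, and so
$$\gamma\Lambda'(\gamma)-\Lambda(\gamma)\ge\sum_n\Big(\frac{2t_n}{1+t_n}-t_n\Big)\ge\frac45\sum_nt_n\ge\frac{\gamma^2}8 .$$
By convexity, the left-hand side is nondecreasing in $|\gamma|$. Also $\Lambda(\lambda\gamma)\ge\Lambda(\gamma)+\delta\gamma\Lambda'(\gamma)$. Therefore, for all $\gamma$,
$$\Lambda(\lambda\gamma)-\lambda\Lambda(\gamma)\ge\frac\delta8\min(\gamma^2,1). \tag{9}$$

***The Approximation.*** Take the least power of two
$$D\ge32\,\delta^{-3}\big(4/\delta+(T+2)^2\big),$$
and put $e_D(x)=(1+x/D)^{-D}\ge e^{-x}$. With $x=2|g|$, define
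$$\widetilde\Lambda(g)=\begin{cases}g^2/6-g^4/180&\text{if }|g|\le\delta,\\[2pt] |g|-L_D\!\Big(\dfrac x{1-e_D(x)}\Big)&\text{if }|g|>\delta.\end{cases}$$
Let $\mathrm{Uni}_T(g,z)$ state that $z\le\widetilde\Lambda(g)$. With auxiliary variables, this formula has polynomial size and degree at most four. By (5), (7) and (8), $\widetilde\Lambda\le\Lambda$ everywhere.

***The Error.*** We claim that
$$\Lambda(g)-\widetilde\Lambda(g)\le\frac\delta{32}\min(g^2,1)\qquad\text{for }|g|\le2e^T. \tag{10}$$
For $|g|\le\delta$, this follows from (8).

Let $|g|>\delta$. We have $x-D\ln(1+x/D)\le x^2/(2D)$, and the binomial theorem gives $(1+x/D)^D\ge x^2/4$. Hence
$$e_D(x)-e^{-x}\le e_D(x)\,\frac{x^2}{2D}\le\frac2D .$$
Moreover, $1-e_D(x)\ge x/(1+x)\ge\delta/2$. So replacing $e^{-x}$ by $e_D(x)$ increases the logarithm in (7) by at most $4/(\delta D)$.

The number $x/(1-e_D(x))$ lies in $[1,1+x]$, so its logarithm lies in $[0,T+2]$. By (5), replacing $\ln$ by $L_D$ adds at most $(T+2)^2/D$. The total error is at most $\delta^3/32$, which proves (10).

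Finally, let $|\gamma|\le e^T$ and $z\le\Lambda(\gamma)$. Since $\lambda\le2$, inequalities (10) and (9) give
$$\widetilde\Lambda(\lambda\gamma)\ge\Lambda(\lambda\gamma)-\frac\delta8\min(\gamma^2,1)\ge\lambda\Lambda(\gamma)\ge\lambda z.\qquad∎$$

### A.3 Proof of Lemma 3

Let the uniform atoms be $z_i\le\Lambda(\gamma_i)$ for $i=1,\dots,m$. Put $T_k=W^k$, where the integer $W\ge2$ is chosen below independently of the solution.

Fix a solution of $\Psi$ with $\eta(\sigma_{\rm init})\ge-E$, and mark its entries with bars. Put $y_i=|\bar\gamma_i|-\bar z_i$, which is nonnegative by (7). By pigeonhole, there is $k\in\{1,\dots,m+1\}$ such that no $y_i$ lies in $(T_k,T_{k+1})$.

***An Auxiliary Formula.*** Let $\Theta$ consist of the polynomial part of $\Psi$, the formulas of Lemma 2 for the entropy atoms, and, for finite $E$, the constraint $\eta(\sigma_{\rm init})\ge-\lambda E$. For each uniform atom, add one further condition.

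1. If $|\bar\gamma_i|\le1$, require $\mathrm{Uni}_1(\gamma_i,z_i)$.
2. If $|\bar\gamma_i|>1$ and $y_i\le T_k$, choose a closed square of the grid $\frac\delta{16}\mathbb Z^2$ containing $(\lambda\bar\gamma_i,\lambda\bar z_i)$. Require $(\gamma_i,z_i)$ to lie in that square.
3. If $|\bar\gamma_i|>1$ and $y_i\ge T_{k+1}$, require $|\gamma_i|-z_i\ge T_{k+1}$.

Scaling the fixed solution by $\lambda$ gives a solution of $\Theta$.

In case 1, the condition implies the atom by Lemma 4. In case 2, (9) gives $\Lambda(\lambda\bar\gamma_i)-\lambda\bar z_i\ge\delta/8$. Since $\Lambda$ is $1$-Lipschitz, the atom holds throughout the square. In this case (7) also gives $|\bar\gamma_i|\le e^{T_k}$, so the corners of the square have coordinates of absolute value at most $2(e^{T_k}+T_k)+1$.

***Choosing $W$.*** Regard the quantified variables of $\Theta$ as free. Whichever cases occur, the numbers of variables and polynomials in $\Theta$ are at most some $N$ polynomial in the input length. Put $R=\lceil2^{cN}\rceil$, with $c$ as in (F2).

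After clearing denominators, the coefficients describing the squares have at most $2T_k+\beta_0$ bits, where $\beta_0$ is polynomial in the input length. We may assume that all other coefficients, apart from $T_{k+1}\le T_k^2$, have at most $\beta_0$ bits. Take $W=4R+2+\beta_0$. Then every coefficient has at most $4T_k$ bits.

***A Small Solution.*** By (F2), $\Theta$ has a solution of norm at most $\exp(4RT_k)$. For each atom in case 3, this solution satisfies
$$|\gamma_i|-\Lambda(\gamma_i)\le\ln(1+2|\gamma_i|)\le4RT_k+2\le T_{k+1}\le|\gamma_i|-z_i ,$$
where the first inequality is (7). Thus these atoms hold too, and we have a solution of $\Psi$.

It satisfies $|\gamma_i|\le e^T$ for $T=W^{m+2}$, and this integer has polynomially many bits. ∎

## B Proof of Proposition 2

We treat two variables first.

***Well-formedness.*** The listed guards at each location are pairwise disjoint. They use polynomially many lines, so the rest of the plane splits into polynomially many convex guards leading to $\ell_{\rm f}$. All updates are affine, and every move preserves the stated invariants.

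Outside the generator, a run passes through at most one hub test and then through segments in reverse order of creation. It then reaches a register, unless it has already stopped. A register leads to $\ell_{\rm f}$, to the generator, or to the hub with $x=0$, and the last of these leads to $\ell_{\rm f}$. The two internal hub moves are also followed by $\ell_{\rm f}$.

So every run stops or enters the generator within a bounded number of steps. Each pass through the generator stops with probability $1/2$. Termination is therefore almost sure.

The generator reaches $(ty,y)$ for all dyadic $y\ge1$ and all dyadic $t\in[0,1]$, by first setting $y$ and then setting $t$. Its exits map these points onto dense subsets of the other invariants. This proves claim 1.

***From Certificates to Solutions.*** Let $\eta$ be a certificate. The two internal hub moves force the coefficient of $x$ at the hub to be both nonpositive and nonnegative. So $\eta$ at the hub is an affine function $\eta_0(y)$.

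Define $s_i$ so that $Ms_i$ is the coefficient of $x$ at $\rho_i$. We evaluate all forms at this $\mathbf s$. The register move gives $\eta(\rho_i,0,y)\le\eta_0(y)$, and hence
$$\eta(\rho_i,x,y)\le\eta_0(y)+Ms_ix .$$
By induction on the construction, every probe $(\ell,t)$ of $F$ and every segment satisfy
$$\eta(\ell,ty,y)\le\eta_0(y)+yF,\qquad \eta([F,G],x,y)\le\eta_0(y)+(y-x)F+xG \tag{11}$$
on their invariants. Indeed, the second inequality holds at $x=0$ and $x=y$ by (L2) and the first. Both of its sides are affine in $x$, so it holds in between. It then gives the first inequality for the new probe.

Substitute (11) into (L2) at a hub test, and divide by $e^{\eta_0(y)}$. The tests for (C1)–(C4) give exactly the corresponding constraints.

For (C5), write $y'=y-1$ and $t=(x-2ky)/y'$. The test gives
$$e^{\eta_0(y'+1)-\eta_0(y')}\le\tfrac12e^{y'A(t)}+\tfrac12e^{y'B(t)}\qquad\text{for all }y'\ge1,\ t\in[0,1]. \tag{12}$$
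The left-hand side is a positive constant. Letting $y'\to\infty$ shows that $\max(A(t),B(t))\ge0$. The four sign conditions are tested separately, so Lemma 1 yields (C5).

The test of $0\ge0$ gives $\eta_0(1)\le\eta(\rho_\top,0,1)$. The state $(\rho_\top,1,1)$ moves to $\ell_{\rm f}$, so $\eta(\rho_\top,1,1)\le0$. Using (3), we obtain
$$\eta(\sigma_{\rm init})\le\eta_0(1)+Ms_{\rm in}\le\eta(\rho_\top,0,1)+Ms_\top-H=\eta(\rho_\top,1,1)-H\le-H .$$
This proves claim 2.

***From Solutions to Certificates.*** Let $\mathbf s$ solve the original system, with $H\ge\ln\frac43$. Choose
$$S\ge\max\big(\ln2,\ H,\ M\max_i|s_i|\big),$$
and put $s_\top=S/M$ and $s_{\rm in}=(S-H)/M$. Then (3) holds. Define
$$\eta=\begin{cases}-Sy&\text{at the hub},\\ -Sy+Ms_ix&\text{at }\rho_i,\\ -Sy+(y-x)F+xG&\text{at }[F,G],\\ -\ln2&\text{in the generator}.\end{cases}$$

Every form used has absolute value at most $S$. Hence $\eta\le0$ on all invariants. This gives (L1), and it gives (L2) for every unlisted move.

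The register moves, the segment moves and the internal hub moves satisfy (L2) with equality. Both parts of (11) are now equalities, so the tests for (C1)–(C4) satisfy (L2) because $\mathbf s$ is a solution. For (C5), condition (L2) is exactly (12). Its left-hand side is $e^{-S}\le1/2$, and its right-hand side is at least $1/2$ by Lemma 1.

In the generator, $\theta=1/2$. The inner nodes satisfy (L2) with equality, and each leaf obtains $1/2$ from its fork to $\ell_{\rm f}$. At the initial state, $\theta=e^{-H}\le\frac34=\frac12+\frac12\cdot\frac12$. So $\eta$ is a certificate of value $e^{-H}$, which proves claim 3.

***One Variable.*** The same arguments apply with $y=1$, and all invariants are then bounded intervals. Only the product test changes. By (11), it implies $1\le\frac12e^{A(t)}+\frac12e^{B(t)}$ for $t=x-2k\in[0,1]$, which is (C5′). For the template constructed above, (11) holds with equality, so (C5′) also implies (L2) at this test. ∎
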